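# Reeds-Shepp Tours through Evenly Spread Waypoints with Random Fields of View: A Universality Threshold at Width $n^{-1/7}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A car that can reverse and has a fixed minimum turning radius must tour $n$ waypoints in the unit square. At each waypoint its heading must lie in an interval of width $w$, and the intervals are oriented independently and uniformly at random. This article asks whether the length of the shortest tour depends on how the waypoints are laid out. We consider *even* layouts, obtained from the $\sqrt n\times\sqrt n$ grid by moving each point a bounded number of grid spacings. If $n^{1/7}w\to0$, every even layout has asymptotically the same tour length as uniformly random waypoints, including the leading constant. This length is of order $\min\{n^{2/3}w^{-1/3},n^{3/4}\}$. The exponent $1/7$ is sharp: if $n^{1/7}w\to\infty$, the grid needs only a length of order $n^{1/2}w^{-3/2}$, and no even layout improves on this by more than a constant factor. In this range we also find the leading term for the grid, provided $w\to0$, or $w\le\pi/5$ is fixed, or $w=\pi/2$. All limits hold in probability.

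## I. Introduction

Suppose a car-like robot has to visit $n$ waypoints in any order, and its sensor can observe a waypoint only when its heading lies in a given interval. Rathinam, Manyam and Zhang [1] introduced this problem for the Reeds-Shepp vehicle [2]. They developed lower and upper bounds for it and tested them on randomly placed waypoints with randomly oriented intervals. Waypoints in applications are often placed by design, for instance on a survey grid. This article asks when random waypoints predict the tour length for such layouts, and how much a good layout can save.

Without heading constraints, the layout matters. The Euclidean tour of a grid of $n$ points in the unit square has length asymptotic to $\sqrt n$. For uniformly random points the length is asymptotic to $\beta\sqrt n$ with $\beta<1$ [3]. For a Reeds-Shepp vehicle with free headings even the exponents differ. The grid can be swept row by row in length $O(\sqrt n)$, while random points need a length of order $n^{2/3}$, as shown by Enright and Frazzoli [4]. Savla, Frazzoli and Bullo [5] obtain the same order for the Dubins vehicle.

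The closest general result is due to Adler, Gal and Karaman [6]. For a wide class of symmetric systems, they determine the tour length up to a constant factor for independent targets and for worst-case targets. Their framework gives the exponent $2/3$ for free headings and $3/4$ when the targets are complete configurations. These are the two extreme widths of a field of view. We are not aware of earlier growth laws that track the width, or of an asymptotic equality between deterministic and random layouts for such a vehicle.

### Contributions

The turning radius is fixed throughout, and the intervals are drawn after the layout has been chosen.

- We find the order of the tour length for every width, both for random waypoints and for the grid. Up to constant factors, no layout is more expensive than the random one, and no even layout is cheaper than the grid (Section IV).
- The main result is that, when $n^{1/7}w\to0$, the tour length of any even layout divided by the mean tour length of random waypoints tends to 1. When $n^{1/7}w\to\infty$, this ratio tends to 0 for the grid (Section V).
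- Above the threshold, sweeping the grid along a cheapest family of lattice directions is asymptotically optimal if $w\to0$, if $w\le\pi/5$ is fixed, or if $w=\pi/2$. For $w=\pi/2$, the width used in [1], the length is $(4+o(1))\sqrt n$ (Section VI).

**Table I. Order of the shortest tour with randomly oriented intervals**

| Width | Random waypoints | Grid | Any even layout |
|---|---|---|---|
| $w\le n^{-1/4}$ | $n^{3/4}$ | $n^{3/4}$ | ratio to random tends to 1 |
| $n^{-1/4}\le w\ll n^{-1/7}$ | $n^{2/3}w^{-1/3}$ | $n^{2/3}w^{-1/3}$ | ratio to random tends to 1 |
| $w\ge n^{-1/7}$ | $n^{2/3}w^{-1/3}$ | $n^{1/2}w^{-3/2}$ | between the two orders |

## II. Review of the Reeds-Shepp Distance

Write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. Angles are taken modulo $2\pi$, and $|\theta-\theta'|$ is the distance on the circle. A Reeds-Shepp path satisfies $\dot p=\pm e_\theta$ and $|\dot\theta|\le1/\rho$. The length $d$ of a shortest path is a metric on configurations $(p,\theta)$, and it is invariant under rigid motions. We need only the following standard estimate [7].

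**Fact 1.** *Let $p'=p+\xi e_\theta+\eta e_\theta^\perp$ and $s=d((p,\theta),(p',\theta'))$. Then*
$$|p'-p|\le s,\qquad |\theta'-\theta|\le \frac{s}{\rho},\qquad |\eta|\le\frac{s^2}{2\rho},$$
*and, with $C$ depending only on $\rho$,*
$$s\le C\left(|\xi|+|\eta|+|\eta|^{1/2}+|\theta'-\theta|\right).$$

The first three bounds follow by integration. For the last, two opposite arcs of angle $\alpha\le\pi/2$ and a reverse straight segment shift the car sideways by $2\rho(1-\cos\alpha)$ in length at most $4\rho\alpha$. Turning on the spot through an angle $\alpha$ costs at most $3\rho\alpha$ [1, Appendix].

In particular, small balls of radius $r$ have volume of order $r^4$ for the invariant measure $dp\,d\theta$.

## III. Problem Statement

Let $Q=[0,1]^2$, $n=m^2$ and $w=w_n\in[0,2\pi]$. A *waypoint* is a pair $(p,u)$ of a position and a *center*. Its field of view is $I(u)=[u-w/2,u+w/2]$. The waypoint *meets* a set of configurations if $\{p\}\times I(u)$ intersects that set. Let $T$ be the length of a shortest closed Reeds-Shepp path met by all the waypoints. This is the optimum of the second variant in [1].

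Unless stated otherwise, the centers $u_1,\dots,u_n$ are independent, uniform on the circle, and independent of the positions. We compare three kinds of layouts.

- The *random layout* $U$ consists of $n$ independent uniform points of $Q$.
- The *grid* $G$ consists of the midpoints $g_1,\dots,g_n$ of the cells in the $m\times m$ subdivision of $Q$.
- A deterministic layout $P=(p_1,\dots,p_n)$ in $Q$ is *even* if $|p_i-g_i|\le D/m$ for all $i$, where $D$ is a fixed constant. For example, one point may be placed anywhere in each cell.

The corresponding tour lengths are $T(U)$, $T(G)$ and $T(P)$. The letters $c$ and $C$ denote positive constants that depend only on $\rho$ and $D$ and may change between occurrences. Define
$$\omega=\max\{w,n^{-1/4}\},\qquad \tau=(n\omega)^{-1/3},\qquad \sigma=n^{-1/2}\omega^{-3/2}.$$
Then
$$\tau\le n^{-1/4}\le\omega,\qquad n\tau=\min\{n^{2/3}w^{-1/3},n^{3/4}\},\qquad \frac\sigma\tau=(n\omega^7)^{-1/6}.\tag{1}$$

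Two observations will be used repeatedly. First, let $B$ be a ball of radius at most $t$ about $(z,\theta)$. By Fact 1, a waypoint $(p,u)$ can meet $B$ only if
$$p\in R_B:=\left\{z+\xi e_\theta+\eta e_\theta^\perp:\ |\xi|\le t,\ |\eta|\le \frac{t^2}{2\rho}\right\}\quad\text{and}\quad |u-\theta|\le\frac w2+\frac t\rho.\tag{2}$$
Second, if $u$ is uniform and $x$ is a nonzero vector, then
$$\Pr\left(|x\cdot e_u^\perp|\le b\right)\le \frac b{|x|}.\tag{3}$$

## IV. Order of the Tour Length

**Theorem 1.** *The following hold for all sufficiently large $n$, uniformly in $w\in[0,2\pi]$.*

*(a) $T\le Cn\tau$ for any $n$ positions in $Q$ and any centers.*

*(b) $T(U)\ge cn\tau$ with probability at least $1-C/n$.*

*(c) For every even layout, $T(P)\ge cn\min\{\sigma,\tau\}$ with probability at least $1-C/n$.*

*(d) $T(G)\le Cn\min\{\sigma,\tau\}$ for any centers.*

Parts (a)–(c) are proved in this section, and part (d) in Section VI. The first lemma contains part (a).

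**Lemma 1.** *Any $k\le n$ waypoints with positions in $[-1,2]^2$ satisfy $T\le C(k/n)^{2/3}n\tau$. If two instances with positions in $[-1,2]^2$ differ in at most $k$ waypoints, their tour lengths differ by at most $C(k/n)^{2/3}n\tau$.*

*Proof.* Assume $k\ge1$. Put $\omega_k=\max\{w,k^{-1/4}\}\ge\omega$ and $t=(k\omega_k)^{-1/3}\le1$. Choose $\lceil2\pi/\omega_k\rceil$ equally spaced headings. Every field of view is within $t$ of one of them, because either $\omega_k=w$ or $\omega_k=t$.

For each chosen heading, cover $[-1,2]^2$ with parallel lanes at spacing $t^2$. Drive along them with that heading, alternately forwards and backwards. Together these sweeps form a closed path of length $O(1/(\omega_kt^2))=O(kt)$. By Fact 1, each waypoint can be visited by a detour of length $O(t)$ from this path. Finally,
$$kt\le k^{2/3}\omega^{-1/3}=(k/n)^{2/3}n\tau.$$

For the second claim, join a tour of one instance to a tour of the missing waypoints. The connection costs $O(1)$, which is absorbed since $k^{2/3}\omega^{-1/3}\ge(2\pi)^{-1/3}$. ∎

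Our lower bounds come from a weighted form of the discretization and counting method of Arias-Castro *et al.* [8], which is also used in [6]. Suppose the $n$ waypoints are independent and have positions in $Q$. Give waypoint $i$ a weight $y_i\in[0,1]$ that is a function of $(p_i,u_i)$, and let $Y=\sum_i\mathbb E y_i$. The *load* of a ball $B$ is
$$\sum_{i=1}^n\mathbb E\big[y_i\,\mathbf 1\{\text{waypoint } i \text{ meets } B\}\big].$$

**Lemma 2.** *Let $0<\varepsilon\le1/2$ and $1/n\le t\le1$. Suppose every ball of radius $(\frac12+\varepsilon)t$ has load at most $\Lambda$. Then, with probability at least $1-A/n$,*
$$T\ge t\left(\frac{Y-5\ln n}{\Lambda+A}-1\right),$$
*where $A\ge1$ depends only on $\varepsilon$ and $\rho$.*

*Proof.* Take a maximal $\varepsilon t$-separated set of configurations and call it the net. By comparing volumes, we can choose $A$ so that any ball of radius $2t$ contains at most $e^A$ net points, and at most $At^{-4}$ net points lie within $\varepsilon t$ of $Q\times S^1$.

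Let $M=\lfloor(Y-5\ln n)/(\Lambda+A)\rfloor$, which we may assume is positive. On a tour of length at most $Mt$, mark $M$ equally spaced configurations, starting at a waypoint. Replace each by a net point within $\varepsilon t$. Consecutive points of the resulting sequence are at most $2t$ apart, and the balls of radius $(\frac12+\varepsilon)t$ about them cover the tour. There are at most $An^4e^{AM}$ such sequences.

Fix one sequence, and let $q_i$ be the probability that waypoint $i$ meets none of its balls. Since $0\le y_i\le1$, we have $\sum_iq_i\ge Y-M\Lambda$. By independence, the probability that all the waypoints meet the union of the balls is
$$\prod_i(1-q_i)\le e^{M\Lambda-Y}.$$
Hence $\Pr(T\le Mt)\le An^4e^{M(\Lambda+A)-Y}\le A/n$. ∎

*Proof of Theorem 1(b).* Take $\varepsilon=1/2$, $t=\tau$ and $y_i=1$. By (1) and (2), every load is at most $Cn\tau^3\omega=C$. Apply Lemma 2. ∎

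A deterministic layout may contain lines with many points, and a ball aligned with such a line meets many waypoints. We therefore give weight zero to a waypoint whose field of view points at too many neighbors. The resulting factor $w^{-3/2}$ agrees with the Szemerédi-Trotter bound for well-spaced tubes [9], although only a direct count is needed here.

*Proof of Theorem 1(c).* Put
$$t=\min\{\sigma,\tau\},\qquad r=(n\omega)^{-1/2},\qquad C_0=1+1/\rho,\qquad b=C_0(\omega r+t^2).$$
Note that $r=\tau^{3/2}\ge t^2$. Let $N_i$ count the indices $j$ with
$$|p_j-p_i|\le C_0r\quad\text{and}\quad|(p_j-p_i)\cdot e_{u_i}^\perp|\le b.$$
An even layout has at most $C(1+ns^2)$ points in a disk of radius $s$. Summing (3) over dyadic annuli with radii between $1/m$ and $C_0r$, and using $n\omega r^2=1$, gives
$$\mathbb EN_i\le C(1+nrb)\le C(1+nrt^2).$$
Let $H$ be twice the last bound and set $y_i=\mathbf 1\{N_i\le H\}$. This weight depends only on $u_i$, and Markov's inequality gives $Y\ge n/2$.

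Let $B$ be a ball of radius $t$ about $(z,\theta)$. Cut $R_B$ crosswise into $\lceil2t/r\rceil$ pieces of length at most $r$. Suppose waypoint $i$ meets $B$, and $p_j$ lies in the same piece as $p_i$. By (2),
$$|p_j-p_i|\le r+t^2/\rho\le C_0r,\qquad |(p_j-p_i)\cdot e_{u_i}^\perp|\le r|u_i-\theta|+t^2/\rho\le b.$$
Thus a piece containing more than $H$ points contributes nothing to the load. Every other piece contributes at most $CH\omega$. The load is therefore at most
$$C\omega\Big(1+\frac tr\Big)(1+nrt^2)=C\Big(\omega+\frac t\sigma+\frac{t^2}r+\frac{t^3}{\tau^3}\Big)\le C.$$
Lemma 2 with $\varepsilon=1/2$ completes the proof. ∎

## V. The Universality Threshold

We now state the main result.

**Theorem 2.** *Let $n$ be sufficiently large.*

*(a) If $w\le n^{-1/7}$, then every even layout $P$ satisfies*
$$\mathbb E\left|\frac{T(P)}{\mathbb ET(U)}-1\right|\le C(n\omega^7)^{1/36}.$$
*In particular, if $n^{1/7}w\to0$, then $T(P)/\mathbb ET(U)\to1$ in probability, uniformly over even layouts.*

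*(b) If $w\ge n^{-1/7}$, then $T(G)/\mathbb ET(U)\le C(nw^7)^{-1/6}$. This tends to 0 if $n^{1/7}w\to\infty$.*

Part (b) follows from Theorem 1(b), Theorem 1(d) and (1). The rest of this section proves part (a).

The idea is as follows. The tour spends a length of order $\tau$ per waypoint. At a small fraction of this cost, a waypoint can be moved within a rectangle somewhat smaller than $(\tau^2/\omega)\times\tau^2$, aligned with its field of view. Such a rectangle holds many points on average exactly when $n\omega^7$ is small. Random moves then blur the layout enough to couple it with $U$.

Assume $w\le n^{-1/7}$ and define
$$\delta=(n\omega^7)^{1/12}\le1,\qquad a=\frac{\delta\tau^2}\omega,\qquad b=\delta\tau^2.$$
By (1),
$$b\le a\le\delta\tau,\qquad nab=\delta^{-2}.\tag{4}$$
Let $k_u$ be the uniform probability density on the rectangle $\{\xi e_u+\eta e_u^\perp:|\xi|\le a,\ |\eta|\le b\}$. Form an instance $P'$ by keeping the centers and adding to each $p_i$ an independent displacement with density $k_{u_i}$. For large $n$, the new positions $p_i'$ lie in $[-1,2]^2$.

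**Lemma 3.** $|T(P)-T(P')|\le C\delta^{1/2}n\tau$.

*Proof.* Let $\theta\in I(u_i)$. The component of $p_i'-p_i$ along $e_\theta$ has size at most $a+b\le2\delta\tau$. Its component along $e_\theta^\perp$ has size at most $aw/2+b\le2\delta\tau^2$. By Fact 1,
$$d((p_i,\theta),(p_i',\theta))\le C\delta^{1/2}\tau.$$
Adding $n$ detours of this order turns a tour of either instance into a tour of the other. ∎

Define
$$f_u(x)=\frac1n\sum_{i=1}^nk_u(x-p_i).$$
This density can be far from uniform for special directions, such as the axes of a grid. The next lemma shows that it is close to uniform for most directions. The proof is an $L^2$ average over directions, in the manner of Córdoba [10].

**Lemma 4.** *For uniform $u$, $\ \mathbb E\|f_u-\mathbf 1_Q\|_2^2\le C\delta$.*

*Proof.* The overlap of two copies of $k_u$ offset by $z$ is
$$\int k_u(x)k_u(x-z)\,dx=\frac1{4ab}\Big(1-\frac{|z\cdot e_u|}{2a}\Big)_+\Big(1-\frac{|z\cdot e_u^\perp|}{2b}\Big)_+.$$
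Its mean over $u$ depends only on $|z|$; call it $\Phi(|z|)$. The function $\Phi$ is nonincreasing and vanishes beyond $3a$. It satisfies $\Phi(0)=1/(4ab)$ and $\int\Phi(|z|)\,dz=1$. By (3),
$$\Phi(s)\le\Phi(0)\min\{1,2b/s\}\le\Phi(0)(2b/s)^{1/2},$$
so $\int_0^\infty\Phi(s)\,ds\le C(ab)^{-1/2}$.

Every point of the $j$th grid cell is within $h=(D+1)/m$ of $p_j$. By (4), $h=(D+1)\delta(ab)^{1/2}$. Hence, for each $i$,
$$\begin{aligned}\frac1n\sum_j\Phi(|p_j-p_i|)&\le\int_{\mathbb R^2}\Phi\big((|x-p_i|-h)_+\big)\,dx\\&=1+\pi h^2\Phi(0)+2\pi h\int_0^\infty\Phi(s)\,ds\ \le\ 1+C\delta.\end{aligned}$$
Averaging over $i$ gives $\mathbb E\|f_u\|_2^2\le1+C\delta$.

The fraction of the points $p_i$ within $2a$ of the boundary of $Q$ is at most $4(2a+h)\le C\delta$. Thus $\int_Qf_u\ge1-C\delta$. The lemma follows from
$$\|f_u-\mathbf 1_Q\|_2^2=\|f_u\|_2^2-2\int_Qf_u+1.\qquad∎$$

Heavily thinned point processes are classically known to have Poisson limits under suitable regularity [11]. This describes the waypoints visible from one heading. A tour uses all headings, so we need a coupling of the whole instance.

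**Lemma 5.** *The instances $P'$ and $U$ can be coupled so that the expected number of waypoints in which they differ is at most $C\delta^{1/2}n$.*

*Proof.* Generate $P'$ in the following order. First draw $n$ independent uniform centers and sort them as $u_{(1)}<\dots<u_{(n)}$ in $[0,2\pi)$. At step $j$, let $S_j$ be the set of the $s=n-j+1$ indices not yet used. Choose an index uniformly from $S_j$, give it the center $u_{(j)}$, and displace its position. Given the sorted centers and the earlier steps, the displaced point has density
$$F_j(x)=\frac1s\sum_{i\in S_j}k_{u_{(j)}}(x-p_i).$$

Using fresh randomness and a maximal coupling, also generate a point $X_j$ whose conditional law is uniform on $Q$. It differs from the displaced point with conditional probability
$$\int_Q(1-F_j)_+\le\|F_j-\mathbf 1_Q\|_2.$$
The points $X_j$ are independent, uniform, and independent of the sorted centers. Up to relabeling, the waypoints $(X_j,u_{(j)})$ therefore form the instance $U$.

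The set $S_j$ is a uniformly random subset of size $s$, independent of the sorted centers. Given those centers, $F_j(x)$ is the mean of a sample drawn without replacement. Its expectation is $f_{u_{(j)}}(x)$, and its variance is at most $\frac1{sn}\sum_ik_{u_{(j)}}(x-p_i)^2$. Integrating over $x$ gives
$$\mathbb E\|F_j-f_{u_{(j)}}\|_2^2\le\frac1{4abs}.$$
A sum over the sorted centers equals the same sum over the unsorted ones. By (4) and Lemma 4, the expected number of differences is at most
$$\sum_{s=1}^n(4abs)^{-1/2}+n\,\mathbb E\|f_u-\mathbf 1_Q\|_2\le\delta n+C\delta^{1/2}n.\qquad∎$$

*Proof of Theorem 2(a).* Lemmas 1, 3 and 5, together with Jensen's inequality, give a coupling in which
$$\mathbb E|T(P)-T(U)|\le C\delta^{1/3}n\tau.\tag{5}$$

It remains to show that $T(U)$ is concentrated. Let $\mu$ be its median, and let $Z$ be the least number of waypoints that must be changed to obtain $T\le\mu$. Changing one waypoint changes $Z$ by at most 1, so $\operatorname{Var}Z\le n$ by the Efron-Stein inequality. Since $\Pr(Z=0)\ge1/2$, this gives $\mathbb EZ\le\sqrt{2n}$. By Lemma 1, $\mathbb E(T(U)-\mu)_+\le Cn^{-1/3}\,n\tau$. The same argument applies to the event $T\ge\mu$. Consequently,
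$$\mathbb E|T(U)-\mathbb ET(U)|\le Cn^{-1/3}\,n\tau.\tag{6}$$

We have $\delta^{1/3}=(n\omega^7)^{1/36}\ge n^{-1/3}$, and $\mathbb ET(U)\ge cn\tau$ by Theorem 1(b). Adding (5) and (6) proves the claim. ∎

## VI. The Grid above the Threshold

A vector $v\in\mathbb Z^2$ is *primitive* if its coordinates are coprime. Let $\theta_v$ be its direction. For $w>0$, define
$$K(w)=\min_V\sum_{v\in V}|v|,$$
where $V$ ranges over finite sets of primitive vectors whose directions meet every closed arc of length $w$. For example, $K(\pi/2)=4$. Only finitely many sets have cost below a given bound, so $K$ is a nonincreasing, right-continuous step function.

**Theorem 3.** *Suppose that one of the following holds:*

*(i) $w\to0$ and $n^{1/7}w\to\infty$;*

*(ii) $w\in(0,\pi/5]$ is fixed;*

*(iii) $w=\pi/2$.*

*Then $T(G)/(K(w)\sqrt n)\to1$ in probability. In case (i), $T(G)/(n^{1/2}w^{-3/2})$ converges in probability to an absolute constant $\kappa\in(0,\infty)$.*

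We prove the upper bound first.

**Lemma 6.** *For any $w>0$ and any centers, $T(G)\le(1+Cm^{-1/2})\,mK(w)$.*

*Proof.* Let $V$ attain $K(w)$ and let $v\in V$. The grid lies on lines parallel to $v$ with spacing $h=1/(m|v|)$. Drive along their chords in $Q$ with heading $\theta_v$, alternately forwards and backwards.

The chord length is a unimodal function of the offset, with integral 1 and maximum at most $\sqrt2$. The chords therefore have total length at most $1/h+\sqrt2$. There are $O(1/h)$ lane changes. Each has lateral displacement $h$, and their longitudinal displacements add up to at most the perimeter of $Q$. By Fact 1, they cost $O(h^{-1/2})$ in total.

Including the transfer to the next sweep, the cost for $v$ is at most $m|v|+C(m|v|)^{1/2}$. Each waypoint is passed with every heading $\theta_v$, $v\in V$, and one of these lies in its field of view. ∎

Let $\ell(\theta)$ be the least length of a primitive vector with $|\theta_v-\theta|\le w/4$. This is the angular version of the smallest denominator of a fraction in a short interval, studied by Chen and Haynes [12] and Marklof [13]. The following tail bound is known in that setting [13], and we include a proof for angles.

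**Lemma 7.** *For $x>0$, the set $\{\theta:\ell(\theta)>xw^{-1/2}\}$ has measure at most $C/x^2$. Moreover,*
$$cw^{-3/2}\le K(w)\le Cw^{-3/2}.$$

*Proof.* Put $R=xw^{-1/2}/2$. If $R<1$, then $x$ is bounded and the first claim is trivial. Otherwise Minkowski's theorem gives a primitive $v$ with $0\le v\cdot e_\theta\le R$ and $|v\cdot e_\theta^\perp|\le1/R$. Then $|v|\le2R$ and $|\theta_v-\theta|\le2/(R|v|)$.

If $\ell(\theta)>2R$, this angle exceeds $w/4$, so $|v|<8/(Rw)$. The set of such $\theta$ has measure at most
$$\sum_{0<|v|<8/(Rw)}\frac4{R|v|}\le\frac C{R^2w}\le\frac C{x^2}.$$

In particular, $\ell$ has mean $O(w^{-1/2})$. Take $\lceil4\pi/w\rceil$ equally spaced angles with a uniformly random offset, and choose a vector attaining $\ell$ at each. The middle half of any arc of length $w$ contains one of the angles, so the arc contains a chosen direction. The expected cost is $O(w^{-3/2})$.

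Conversely, an admissible $V$ contains at least $2\pi/w$ distinct nonzero integer vectors. Their total length is at least $cw^{-3/2}$. ∎

*Proof of Theorem 1(d).* If $\sigma\ge\tau$, use part (a). Otherwise $\omega=w$ by (1), and Lemmas 6 and 7 give $T(G)\le Cmw^{-3/2}=Cn\sigma$. ∎

The next lemma is proved in the appendix.

**Lemma 8.** *The limit $\kappa=\lim_{w\to0}w^{3/2}K(w)$ exists, and $0<\kappa<\infty$.*

To match Lemma 6, we construct weights for Lemma 2 from a dual solution of the problem defining $K$.

**Lemma 9.** *If $0<w<2\arctan(1/3)$, there is a finite measure $\nu$ on the circle, of total mass at least $K(w)$, such that for every primitive $v$,*
$$\nu([\theta_v,\theta_v+w))\le|v|.\tag{7}$$

*Proof.* A *chain* is a list of primitive vectors with directions $0=\phi_0<\phi_1<\dots<\phi_j<2\pi$ and gaps at most $w$. Its cost is the sum of the lengths of its vectors, excluding the first vector $(1,0)$. For $\phi\in[0,2\pi]$, let $f(\phi)$ be the least cost of a chain with $\phi_j+w\ge\phi$.

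The function $f$ is a nondecreasing, left-continuous step function. It vanishes on $[0,w]$, and $f(2\pi)\ge K(w)-1$. Appending $v$ to a chain, when necessary, shows that
$$f(\min\{\theta_v+w,2\pi\})\le f(\theta_v)+|v|.$$
Define $\nu_0$ by $\nu_0([0,\phi))=f(\phi)$. It has no mass on $[0,w)$, so it satisfies (7) even for arcs that pass through 0.

Obtain $\nu$ by adding a unit atom at $w/2$. Only vectors with $|\theta_v|\le w/2$ need to be checked again, and (7) holds for $v=(1,0)$. Any other such vector is $v=(x,\pm y)$ with $y\ge1$. Let $k=\lceil\cot w\rceil\ge2$. Then
$$x/y\ge\cot(w/2)>\max\{3,2k-2\},$$
so $x\ge k+2$ and $x/y>k$. The vector $v_0=(k,\pm1)$, with the same sign, thus satisfies $|\theta_v|<|\theta_{v_0}|\le w$ and $|v_0|+1\le|v|$.

The part of $[\theta_v,\theta_v+w)$ outside $[0,w)$ lies in $[\theta_{v_0},\theta_{v_0}+w)$. Hence $\nu([\theta_v,\theta_v+w))\le|v_0|+1\le|v|$. ∎

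*Proof of Theorem 3.* By Lemmas 6 and 8, only the lower bound remains. Fix a small $\varepsilon>0$ and put $w'=(1+2\varepsilon)w$.

In cases (i) and (ii), take the measure $\nu$ of Lemma 9 for the width $w'$. This is possible because $\pi/5<2\arctan(1/3)$. In case (iii), let $\nu$ be arc length divided by $w'$. In every case $\nu$ satisfies (7) with $w'$ in place of $w$. For large $n$ its mass is at least $(1-C\varepsilon)K(w)$, by Lemma 8, by right-continuity, and by $K(\pi/2)=4$, respectively.

*Weights.* Define
$$g(u)=\frac1{\varepsilon w}\,\nu\Big(\Big[u+\frac{(1+\varepsilon)w}2,\ u+\frac{(1+3\varepsilon)w}2\Big)\Big).$$
The integral of $g$ equals the mass of $\nu$. If $|u-\theta_v|\le(1+\varepsilon)w/2$, the arc in this definition lies in $[\theta_v,\theta_v+w')$. Therefore
$$\int_{|u-\theta_v|\le(1+\varepsilon)w/2}g(u)\,du\le|v|\qquad\text{and}\qquad g(u)\le\frac{\ell(u)}{\varepsilon w}.\tag{8}$$
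Put $H=\varepsilon^{-3}w^{-3/2}$. Lemma 7 and (8) give $\int(g-H)_+\le C\varepsilon w^{-3/2}\le C\varepsilon K(w)$. With $y_i=\min\{g(u_i)/H,1\}$, we obtain
$$Y\ge(1-C\varepsilon)\frac{nK(w)}{2\pi H}\ge c\varepsilon^3n.\tag{9}$$

*Loads.* Fix $\lambda\ge1$ and put $t=2\pi\lambda H/m$. For large $n$ we have $\omega=w$, and $t$ is a constant multiple of $\sigma$. Since $nw^7\to\infty$,
$$t/w\to0,\qquad nwt^3\to0,\qquad mt^2\to0.$$
Let $B$ be a ball of radius $(\frac12+\varepsilon)t$ about $(z,\theta)$. Consider the grid points in $R_B$ that are within $(\frac12+\varepsilon)t$ of $z$, and let $k$ be their number. Only these points contribute to the load, and by (2) each contributes at most $\min\{w,1\}$ for large $n$. If $k\le1$, the load is at most 1.

If the points are not collinear, Pick's formula shows that their convex hull has area at least $(k/2-1)/n\ge k/(6n)$. Hence $k\le Cnt^3$, and the load is at most $Cnwt^3=o(1)$.

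Otherwise they lie on a line parallel to a primitive vector $v$. Choose its sign so that $\alpha=|\theta_v-\theta|\le\pi/2$. The two extreme points are at least $(k-1)|v|/m$ apart. There are two possibilities.

- If $\alpha>\varepsilon w/4$, the width of $R_B$ gives $(k-1)\sin\alpha\le mt^2/\rho$. The load is at most $1+Cmt^2/\varepsilon=1+o(1)$.
- If $\alpha\le\varepsilon w/4$, then for large $n$ any waypoint meeting $B$ has $|u-\theta_v|\le(1+\varepsilon)w/2$. By (8), each point contributes at most $|v|/(2\pi H)$. Since $(k-1)|v|\le(1+2\varepsilon)tm$, the load is at most $1+(1+2\varepsilon)\lambda$.

*Conclusion.* Apply Lemma 2 with $\Lambda=2+(1+2\varepsilon)\lambda$. By (9), with probability tending to 1,
$$T(G)\ge(1-o(1))(1-C\varepsilon)\,\frac{\lambda}{(1+2\varepsilon)\lambda+2+A}\;mK(w).$$
The constant $A$ does not depend on $\lambda$. Letting $\lambda\to\infty$ and then $\varepsilon\to0$ proves the theorem. ∎

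## VII. Conclusions

With a fixed turning radius and randomly oriented fields of view, the width $n^{-1/7}$ separates two regimes. Well below it, every even layout has the same tour length to first order as a random layout. Well above it, a grid is cheaper than a random layout by an unbounded factor, and it is optimal among even layouts up to a constant.

The results are asymptotic, and the rate in Theorem 2 is too slow to be informative for small instances such as those in [1]. We have not shown that $\mathbb ET(U)/(n\tau)$ converges; the coupling compares the layouts without identifying a constant. The value of $\kappa$, the leading term for the grid at the remaining fixed widths, and the leading terms when $n^{1/7}w$ tends to a positive constant also remain open.

## Appendix

We prove Lemma 8 by passing to the space of lattices, as is done for smallest denominators in [13]. We use the equidistribution of expanding circles [14].

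**Fact 2.** *Let $\theta$ be uniform, and let $\mathcal R_{-\theta}$ be rotation by $-\theta$. As $w\to0$, the random lattice*
$$\Gamma_{w,\theta}=\operatorname{diag}(w^{1/2},w^{-1/2})\,\mathcal R_{-\theta}\,\mathbb Z^2$$
*converges in distribution to the invariant probability measure on $SL_2(\mathbb R)/SL_2(\mathbb Z)$.*

*Proof of Lemma 8.* Fix an integer $L\ge2$ and let $w$ be small. Let $K_L(\theta)$ be the least total length of a set of primitive vectors whose directions meet every arc $[\theta+sw,\theta+(s+1)w]$ with $0\le s\le L$. Only directions in $[\theta,\theta+(L+1)w]$ are useful for this purpose.

An optimal set for the whole circle can be restricted to disjoint blocks of this form. Conversely, optimal sets for blocks spaced $Lw$ apart can be united. Averaging over $\theta$ gives
$$\Big\lfloor\frac{2\pi}{(L+2)w}\Big\rfloor\mathbb EK_L\le K(w)\le\Big\lceil\frac{2\pi}{Lw}\Big\rceil\mathbb EK_L.\tag{10}$$
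We show that $w^{1/2}\mathbb EK_L$ converges as $w\to0$.

Give a vector $(x,y)$ with $x>0$ the *cost* $(x^2+w^2y^2)^{1/2}$ and the *position* $z=w^{-1}\arctan(wy/x)$. For $w=0$, use the limits $x$ and $y/x$. For a lattice $\Gamma$, let $F_w(\Gamma)$ be the least total cost of primitive vectors of $\Gamma$ with $x>0$ whose intervals $[z-1,z]$ cover $[0,L]$. This is finite because lattice directions are dense. By construction,
$$w^{1/2}K_L(\theta)=F_w(\Gamma_{w,\theta}).$$

Call $\Gamma$ *generic* if no nonzero vector has $x=0$ or an integer slope, and no two slopes differ by exactly 1. These conditions exclude countably many proper algebraic subsets of $SL_2(\mathbb R)$, so almost every lattice is generic.

Let $\Gamma$ be generic, and suppose $\Gamma_w\to\Gamma$ as $w\to0$. Identify the vectors of these lattices through convergent bases. Vectors with cost at most $F_0(\Gamma)+1$ and position in $[0,L+1]$ stay in a compact set, so they belong to a fixed finite list. On this list the signs of $x$ are eventually constant, and the costs and positions of the vectors with $x>0$ converge.

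Whether a subset of the list covers $[0,L]$ depends only on the order of the numbers $z$, $z-1$, $0$ and $L$. In the limit these numbers are all distinct. Hence $F_w(\Gamma_w)\to F_0(\Gamma)$. Fact 2 and the extended continuous mapping theorem now show that $w^{1/2}K_L$ converges in distribution.

The middle half of each relevant arc contains an angle $\theta+jw/2$, so
$$K_L(\theta)\le\sum_{j=0}^{2L+2}\ell(\theta+jw/2).$$
By Lemma 7, the variables $w^{1/2}K_L$ are uniformly integrable, and their means converge.

It follows from (10) that
$$\limsup_{w\to0}w^{3/2}K(w)\le\Big(1+\frac2L\Big)\liminf_{w\to0}w^{3/2}K(w).$$
Since $L$ is arbitrary, the limit exists. It is positive and finite by Lemma 7. ∎
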